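\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\title{Sparse control of semilinear fractional diffusion with vanishing regularization: sharp uniform regularity and $L^1$ error bounds for $\frac12<s<\frac34$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse optimal control of a semilinear equation for the integral fractional Laplacian of order $s\in(\frac12,1)$ as the Tikhonov parameter $\lambda$ tends to zero. The data are smooth, the Hamiltonian is uniformly convex in the state, and control bounds are absent or inactive. For $s<\frac34$ we prove that the optimal controls are bounded in the Besov space $B^{3-4s}_{1,\infty}$, uniformly for small $\lambda\geq0$. No assumption is made on the shape of their supports. We deduce algebraic $L^1$ error bounds between the solution of the measure-valued problem, its regularization, and finite element approximations of the regularized problem. The exponent $3-4s$ and the threshold $\frac34$ are sharp: at $s=\frac34$ no positive exponent is possible in general, and for $s>\frac34$ the controls can concentrate on a sphere.
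\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d\geq2$, be a bounded Lipschitz domain, and fix $s\in(\frac12,1)$ and $\mu>0$. For $\lambda\geq0$ we minimize
\begin{equation}\label{cost}
J_\lambda(u,q):=\int_\Omega L(x,u)\dd x+\Psi_\lambda(q),\qquad
\Psi_\lambda(q):=\frac\lambda2\|q\|_{L^2(\Omega)}^2+\mu\|q\|_{\mathcal M(\Omega)},
\end{equation}
subject to the \emph{state equation}
\begin{equation}\label{state}
(-\Delta)^su+a(\cdot,u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c .
\end{equation}
Here $(-\Delta)^s$ is the integral fractional Laplacian. For $\lambda=0$ the quadratic term is omitted and $q$ ranges over the space $\mathcal M(\Omega)$ of finite signed measures.

Bersetche, Fuica, Ot\'arola, and Quero \cite{BFOQ} analyzed this problem for fixed $\lambda>0$, with bounds $\alpha\leq q\leq\beta$, and derived finite element error estimates. Their regularity theory for the control comes from a projection formula that contains the factor $1/\lambda$. In actuator placement \cite{Sta}, however, it is the $L^1$ term that selects the actuators, and the quadratic term mainly serves to keep the control a function. We ask how much regularity survives as $\lambda\to0$, and whether computed controls can converge strongly to the unregularized one.

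We assume that $a$ and $L$ are smooth and that $L-pa$ is uniformly convex in $u$ for $|p|\leq\mu$; section \ref{sec:ass} has the full list. For small $\lambda$ there is then a unique optimal control $q_\lambda$. Our main result, Theorem \ref{thm:main}, states that for $\frac12<s<\frac34$
\begin{equation}\label{main}
\|q_\lambda(\cdot+z)-q_\lambda\|_{L^1(\R^d)}\leq C|z|^{3-4s}\qquad\forall z\in\R^d,\quad\forall\lambda\in[0,\lambda_0].
\end{equation}
It yields a priori error bounds for the control in $L^1(\Omega)$ (Theorems \ref{thm:tik} and \ref{thm:fem}). Theorem \ref{thm:sharp} shows that the exponent in \eqref{main} cannot be increased, and that convergence in total variation can fail for every $s>\frac34$. There are three obstacles to \eqref{main}.
\begin{enumerate}
\item \emph{No maximum principle:} Eliminating the state gives a penalized obstacle problem of order $4s>2$. Comparison and $L^1$-contraction arguments are unavailable, and energy methods give only a Sobolev bound of negative order for the control.
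\item \emph{Unknown geometry:} The support of the control may have arbitrarily thin parts. These determine the exponent $3-4s$.
\item \emph{Penalization and nonlinearity:} For $\lambda>0$ the adjoint state crosses the obstacle, and the coefficients of the reduced problem depend on the state, which is only H\"older continuous uniformly in $\lambda$.
\end{enumerate}
The main idea is to apply a second order maximum principle to the Laplacian of the \emph{square root} of a mollification of $(p+\mu)_+$, where $p$ is the adjoint state. The computation is related to Modica-type inequalities for biharmonic equations, see \cite{FWX}, and is localized in the manner of Keller and Osserman.

For $s=1$, the regularized problem is studied in \cite{Sta,WW,CHW} and the measure-valued problem in \cite{CK,CCK,CaK,PV,PW}. In that setting bounded targets give bounded optimal states \cite{PV,PW}, but the controls may be singular, and their approximations are shown to converge weakly$^*$ or in negative norms \cite{CCK,PV}. The strong regularization error bounds of \cite{WW} rest on source conditions or on structural assumptions on the adjoint state. For fractional diffusion, sparse control with $\lambda>0$ is treated in \cite{OS18,WWZ,BFOQ}, and control by Dirac measures at prescribed points in \cite{OS26}.

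On the side of obstacle problems, $C^{1,1}$ regularity for operators of order between two and four is proved in \cite{DHP}. We adapt the potential-theoretic approach used there and in \cite{Fre,CF}. For the related problem of minimizing interaction energies, \cite{BCLR} gives a lower bound for the dimension of minimizers, \cite{CDM} gives their regularity in the range that corresponds to $s\leq\frac12$, and \cite{CMSVW} identifies the threshold that corresponds to $s=\frac34$ for concentration on spheres in radial fields. None of these works gives positive regularity of the measure in the range considered here. We do not treat $s\leq\frac12$ or active control bounds.

Section \ref{sec:pre} fixes notation and assumptions. Section \ref{sec:ocp} gives existence and the first uniform bounds, and section \ref{sec:reg} proves \eqref{main}. Error bounds are derived in section \ref{sec:err}. Section \ref{sec:ex} contains the examples.

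\section{Notation and preliminary remarks}\label{sec:pre}
\subsection{Notation}
Throughout,
\[
\sigma:=2-2s,\qquad\theta:=4s-2=2-2\sigma,\qquad\eps:=\lambda^{1/(4s)}.
\]
For a kernel $\psi$ we write $\psi_\rho=\rho^{-d}\psi(\cdot/\rho)$. For $0<b<d$, $k_b=c_{d,b}|x|^{b-d}$ is the Riesz kernel, with Fourier transform $|\xi|^{-b}$. The constants in $\lesssim$ and $O(\cdot)$ never depend on $\lambda$ or on the mesh size. They depend on $a$ and $L$ only through the bounds in section \ref{sec:ass} and local bounds on finitely many derivatives.

\subsection{Potentials}
Let $\G$ be the solution operator of $(-\Delta)^s$ in $\Omega$ with zero exterior data. We use the following standard facts \cite{FR,Lan}.

\smallskip\noindent(P.1) The operator $\G$ has a symmetric kernel between $0$ and $k_{2s}(x-y)$, and it maps $L^\infty(\Omega)$ into $C^{\gamma_0}(\R^d)$ for some $\gamma_0>0$. By duality, it maps $\mathcal M(\Omega)$ compactly into $L^1(\Omega)$.

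\smallskip\noindent(P.2) Let $\phi$ and $f$ be sums of a finite measure and a bounded function on $\R^d$, with $(-\Delta)^s\phi=f$ in an open set $D$. For $t\geq0$, $(-\Delta)^{s+t}\phi-(-\Delta)^tf$ is smooth in $D$. For a cutoff $\chi$, $\phi-k_{2s}*(\chi f)$ is smooth in the interior of $D\cap\{\chi=1\}$. The local bounds depend only on the norms of $\phi$ and $f$.

\smallskip\noindent(P.3) Let $0<t\leq1$. Average the Green representation formula at the center of a ball over the radii in $(\rho,2\rho)$. For bounded $\phi$ that is $C^2$ near $\bar B_{2\rho}(y)$, this gives
\begin{equation}\label{green}
\phi(y)-P_\rho*\phi(y)=\rho^{2t}\,\Gamma_\rho*(-\Delta)^t\phi(y).
\end{equation}
Here $P$ is a probability density, $P\lesssim(1+|x|)^{-d-2t}$, and $P\gtrsim1$ on $B_2\setminus B_{3/2}$. It is supported in $\bar B_2$ if $t=1$. The kernel $\Gamma\geq0$ is integrable, is supported in $\bar B_2$, and satisfies $\Gamma\gtrsim1$ on $B_{1/2}$.

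\smallskip\noindent(P.4) If $\nu\geq0$ and $k_b*\nu\leq A$ on $\supp\nu$, then $k_b*\nu\leq2^dA$ everywhere; compare with a nearest point of the support. If also $0<2s-b<1$, then $k_{2s}*\nu$ has $C^{2s-b}$ seminorm $O(A)$.

\smallskip
For $\phi\geq0$ and $b>0$ we also use the elementary bound
\begin{equation}\label{tail}
\int_{\R^d}\phi(y)(\rho+|y|)^{-d-b}\dd y\lesssim\int_\rho^\infty t^{-1-b}\fint_{B_t}\phi\dd y\dd t.
\end{equation}

\subsection{Assumptions}\label{sec:ass}
The following hold throughout.
\begin{enumerate}
\item[(A.1)] $a,L\in C^\infty(\R^d\times\R)$ and $a(\cdot,0)=0$. On $\Omega\times\R$, $a_u\geq0$, and $a_u$ and $L_{uu}$ are bounded.
\item[(A.2)] $L_{uu}-\mu|a_{uu}|\geq c_0>0$ on $\Omega\times\R$.
\end{enumerate}
For $L=\frac12(u-u_\Omega)^2$ with a smooth target, (A.2) reads $\mu\sup|a_{uu}|<1$. A nonlinearity such as $u^3$ is covered only after a cutoff for large $|u|$. We set
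\[
H(x,u,p):=L(x,u)-p\,a(x,u),\qquad G:=H_u ,
\]
and fix $\mu'>\mu$ such that $G_u\geq c_0/2$ for $x\in\Omega$ and $|p|\leq\mu'$.

\section{The optimal control problem}\label{sec:ocp}
A pair $(u,q)\in L^2(\Omega)\times\mathcal M(\Omega)$ is \emph{admissible} if $u=\G(q-a(\cdot,u))$ and $\Psi_\lambda(q)<\infty$.

\subsection{Optimality conditions}
The optimality system consists of \eqref{state}, the \emph{adjoint equation}
\begin{equation}\label{adj}
p=\G\,G(\cdot,u,p),
\end{equation}
and the relation
\begin{equation}\label{proj}
\begin{aligned}
&q=\lambda^{-1}\big[(p+\mu)_--(p-\mu)_+\big]&&\text{if }\lambda>0,\\
&|p|\leq\mu,\qquad p=\mp\mu\ \text{ on }\supp q^\pm&&\text{if }\lambda=0.
\end{aligned}
\end{equation}

\begin{lemma}[quadratic growth]\label{lem:growth}
Let $(\bar u,\bar p,\bar q)$ solve the optimality system, with $\bar u$ bounded and $|\bar p|\leq\mu'$. Then every admissible pair satisfies
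\begin{equation}\label{quad}
J_\lambda(u,q)-J_\lambda(\bar u,\bar q)\geq\frac{c_0}4\|u-\bar u\|_{L^2}^2+\frac\lambda2\|q-\bar q\|_{L^2}^2 .
\end{equation}
In particular, $(\bar u,\bar q)$ is the unique minimizer.
\end{lemma}
\begin{proof}
Define
\begin{align*}
D_1(u)&:=\int_\Omega\big[H(x,u,\bar p)-H(x,\bar u,\bar p)-G(x,\bar u,\bar p)(u-\bar u)\big]\dd x,\\
D_2(q)&:=\Psi_\lambda(q)-\Psi_\lambda(\bar q)+\int_\Omega\bar p\dd(q-\bar q).
\end{align*}
By \eqref{adj} and the symmetry of $\G$, the left-hand side of \eqref{quad} equals $D_1(u)+D_2(q)$. The convexity of $H$ bounds $D_1$ from below. Relation \eqref{proj} says that $-\bar p$ is a subgradient of $\Psi_\lambda$ at $\bar q$, which bounds $D_2$.
\end{proof}

\subsection{Existence and uniform bounds}
\begin{theorem}[existence and uniform bounds]\label{thm:ex}
Let $s\in(\frac12,1)$. There is $\lambda_0>0$ such that, for $0\leq\lambda\leq\lambda_0$, the optimality system has a solution $(u_\lambda,p_\lambda,q_\lambda)$ to which Lemma \ref{lem:growth} applies. Moreover,
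\begin{equation}\label{basic}
\|u_\lambda\|_{L^\infty}+\|p_\lambda\|_{C^{\gamma_0}}+\big\|k_\theta*|q_\lambda|\big\|_{L^\infty}\lesssim1,\qquad
\|q_\lambda\|_{L^\infty}\lesssim\eps^{-\theta}\ \text{ if }\lambda>0,
\end{equation}
and $p_\lambda$ is uniformly bounded in $C^{1,1}$ within a fixed distance of $\supp q_\lambda$. As $\lambda\to0$, $u_\lambda\to u_0$ in $L^2(\Omega)$ and $q_\lambda\to q_0$ weakly$^*$.
\end{theorem}

Hence $q_\lambda$ also solves the problem with bounds $\alpha\leq q\leq\beta$ whenever $-\alpha,\beta\geq C\eps^{-\theta}$. The proof uses the following minimum principle.

\begin{lemma}[penalized minimum principle]\label{lem:min}
Let $t\in(s,1]$, $b=4s-2t$, and $c>0$. There is $\Lambda>0$ with the following property. Let $w$ be bounded on $\R^d$ and $C^2$ near $\bar B:=\bar B_{2\Lambda\eps}(y)$, let $q=w_-/\lambda$, and let $w(y)\leq0$. Let $\nu=q$ or, if $t=1$, let $\nu$ be the restriction of $q$ to a set containing $B$. If $(-\Delta)^tw\geq c\,k_b*\nu-A$ in $B$, then
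\[
\eps^bq(y)+\int(\eps+|y-z|)^{b-d}\nu(z)\dd z\lesssim A.
\]
\end{lemma}
\begin{proof}
Put $\rho=\Lambda\eps$ and $I=\int(\rho+|y-z|)^{b-d}\nu\dd z$. Since $w\geq-\lambda q$, with equality at $y$, formula \eqref{green} gives
\[
-\lambda q(y)+C\lambda\rho^{-b}I\geq\rho^{2t}(c'I-CA),
\]
where $C$ and $c'>0$ do not depend on $\Lambda$. As $\lambda\rho^{-b}=\Lambda^{-4s}\rho^{2t}$, the term with $I$ on the left is absorbed for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Let $\lambda>0$ be small.

\emph{Step 1. A truncated system.} Choose $M$ such that $\operatorname{sgn}(u)G\geq1$ for $x\in\Omega$, $|u|\geq M$, and $|p|\leq\mu'$. Let $\vartheta_1$ be smooth and bounded, with $\vartheta_1'>0$ and $\vartheta_1(u)=u$ on $[-M,M]$. Let $\vartheta_2$ be smooth, with $|\vartheta_2|\leq\mu'$ and $\vartheta_2(p)=p$ near $[-\mu,\mu]$. In Steps 1--4 we replace $a$ and $G$ by $a(x,\vartheta_1(u))$ and $G(x,\vartheta_1(u),\vartheta_2(p))$. These are bounded on $\Omega$, so Schauder's fixed point theorem gives a continuous solution $(u,p,q_\lambda)$ of \eqref{state}, \eqref{adj}, and \eqref{proj}. By interior regularity the equations hold pointwise and $p\in C^2(\Omega)$.

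Take a cutoff $\chi_0$ equal to one on $\Omega$, and define on $\R^d$
\[
Z:=(\chi_0x,u,p),\qquad f:=a(Z),\qquad g:=G(Z).
\]
Then $f$ and $g$ are uniformly bounded, and $\|p\|_{C^{\gamma_0}}\lesssim1$. Since $ug\geq-C$ in $\Omega$,
\[
\mu\|q_\lambda\|_{L^1}\leq-\int_\Omega pq_\lambda=-\int_\Omega(ug+pf)\lesssim1 .
\]
We treat the positive part of the control. The negative part is symmetric. Put
\begin{equation}\label{not}
w:=p+\mu,\quad q:=w_-/\lambda=q_\lambda^+,\quad U:=k_{2s}*q,\quad\Sigma:=\{w\leq0\},
\end{equation}
and $\Sigma_r:=\{x:\operatorname{dist}(x,\Sigma)\leq r\}$. We may assume $\Sigma\neq\emptyset$. There is $r_0>0$, independent of $\lambda$, such that $p<-\mu/2$ on $\Sigma_{r_0}$. Thus $\Sigma_{r_0}\subset\Omega$, and $q_\lambda=q$ there. The phrase \emph{near $\Sigma$} means in $\Sigma_{r_0}$, where $r_0$ may be decreased finitely many times. By (P.2), near $\Sigma$ and for each fixed $t\geq0$,
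\begin{equation}\label{loc}
(-\Delta)^{s+t}w=(-\Delta)^tg+O(1),\qquad(-\Delta)^{s+t}u=(-\Delta)^t(q-f)+O(1).
\end{equation}
Since $2s>1$, the functions $u-U$ and $p$ are uniformly Lipschitz near $\Sigma$.

\emph{Step 2. The state is bounded.} Let $w$ attain its minimum $-\eta$ at $y$. Then $g(y)=(-\Delta)^sw(y)\leq0$, so $u(y)<M$ and $U(y)\lesssim1$. By \eqref{green} with $t=s$, $P_\rho*(w+\eta)(y)\lesssim\rho^{2s}$. Take $\rho^{2s}=c\eta$ with $c$ small. Then $w\leq-\eta/2$ on half of $B_{2\rho}(y)\setminus B_{3\rho/2}(y)$, whence $U(y)\gtrsim\eta^2/\lambda$. Therefore $\eta\lesssim\eps^{2s}$ and $q\lesssim\eps^{-2s}$.

Now let $y\in\Sigma$ be arbitrary and let $\rho$ be a large fixed multiple of $\eps$. By \eqref{green}, $\rho^{2s}\Gamma_\rho*g(y)\leq\eta$, so $g(x)<1$ at some $x\in\bar B_{2\rho}(y)$. Then $U(x)\lesssim1$ and
\[
U(y)\lesssim\rho^{2s}\|q\|_{L^\infty}+U(x)\lesssim1 .
\]
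By (P.4) and the same argument for $q_\lambda^-$, $\|u\|_{L^\infty}\lesssim1$. On the range of $u$ we thus have $0<\kappa_0\leq G_u\leq\kappa_1$ uniformly. We write $\kappa(x):=G_u(Z(x))$.

\emph{Step 3. Potentials.} Fix a small $\delta>0$. For $x$ near $\Sigma$ and all $y\in\R^d$,
\begin{equation}\label{diff}
g(x)-g(y)=\kappa(x,y)\big(U(x)-U(y)\big)+O(\min\{1,|x-y|\}).
\end{equation}
Here $\kappa(x,y)\in[\kappa_0,\kappa_1]$ is the mean of $G_u(x,\cdot,p(x))$ between $u(x)$ and $u(y)$ if $|x-y|<\delta$, and is $\kappa(x)$ otherwise. For $0<\gamma\leq\sigma$ and a unit vector $e$, let
\[
A_\pm:=\int\big(k_{2s}(e)-k_{2s}(y)\big)_\pm|e-y|^{-d-\gamma}\dd y<\infty.
\]
By \eqref{loc}, \eqref{diff}, Fubini's theorem, and scaling,
\[
(-\Delta)^{s+\gamma/2}w(x)\geq c_\gamma\Big(A_+\inf_y\kappa(x,y)-A_-\sup_y\kappa(x,y)\Big)k_{2s-\gamma}*q(x)-C.
\]
As $\gamma\to0$, $A_+\to\infty$ while $A_-$ stays bounded. So the bracket is uniformly positive for some small $\gamma$. Lemma \ref{lem:min}, applied at every point of $\Sigma$, and (P.4) give $k_{2s-\gamma}*q\lesssim1$. Hence $u$ is uniformly H\"older continuous near $\Sigma$.

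By decreasing $\delta$ we can now make $|\kappa(x,y)-\kappa(x)|$ as small as we wish. Take $\gamma=\sigma$. Then $A_+>A_-$, because $(-\Delta)^{\sigma/2}k_{2s}=k_\theta>0$. The bracket is again positive, and Lemma \ref{lem:min} with $t=1$ yields
\begin{equation}\label{pot}
k_\theta*q\lesssim1,\qquad q\lesssim\eps^{-\theta},\qquad w\geq-C\eps^2 .
\end{equation}
Thus $Z$ is bounded in $C^\sigma$ near $\Sigma$. By (P.2), $u-U$ and $p$ are bounded there in $C^\beta$ for each $\beta<2$.

\emph{Step 4. Second derivatives.} The kernel $D^2k_{2s}$ is homogeneous of degree $-d-\sigma$. By (P.2) and \eqref{diff}, near $\Sigma$,
\begin{equation}\label{c11}
|D^2w(x)|\lesssim1+\int|U(x)-U(y)|\,|x-y|^{-d-\sigma}\dd y\lesssim1+k_\theta*q(x)\lesssim1 .
\end{equation}
Suppose $u$ has a positive maximum at $y$. The state equation gives $q_\lambda(y)>0$, so $w(y)<0$. Split the integral defining $(-\Delta)^sw(y)$ at distance $\eps$ from $y$, and use \eqref{c11} and \eqref{pot}. This gives $g(y)\leq C\eps^\sigma<1$, hence $u(y)<M$. Thus $|u|<M$ and $|p|\leq\mu+C\eps^2$. For small $\lambda$ the truncations are therefore inactive.

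\emph{Step 5. The case $\lambda=0$.} By (P.1), along a subsequence $p_\lambda$ converges uniformly, $u_\lambda$ converges in $L^2(\Omega)$, and $q_\lambda^\pm$ converge weakly$^*$. The limit solves the optimality system with $\lambda=0$ and inherits the bounds. It is unique by Lemma \ref{lem:growth}, so the whole family converges.
\end{proof}

\section{Regularity properties}\label{sec:reg}
\begin{theorem}[uniform regularity]\label{thm:main}
Let $\frac12<s<\frac34$ and let {\rm(A.1)--(A.2)} hold. There are $\lambda_0,C>0$ such that, for all $\lambda\in[0,\lambda_0]$, $q_\lambda$ is a function, \eqref{main} holds, and
\begin{equation}\label{weak}
|\{|q_\lambda|>t\}|\leq Ct^{-1/(4s-2)}\qquad\forall t>0 .
\end{equation}
\end{theorem}

In this section $\frac12<s<\frac34$, so $1<2\sigma<2$. We take $\lambda>0$ small and keep the notation \eqref{not}. Note that $w_+=w+\lambda q$. All radii are at most $R_0$, a small fixed fraction of $r_0$. The local size of the control is measured by
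\[
F(x,\rho):=1+\int(\rho+|x-z|)^{-d-2\sigma}q(z)\dd z .
\]
By \eqref{pot}, $F(x,\rho)\lesssim\rho^{-2}$.

\subsection{Linearization}
\begin{lemma}[reduced equation]\label{lem:lin}
For $\psi\in C_c^\infty(B_2)$, $x$ near $\Sigma$, and $\rho\leq R_0$,
\begin{equation}\label{W}
\big|\Delta^2\psi_\rho*w(x)-\kappa(x)\,(-\Delta)^\sigma\psi_\rho*q(x)\big|\leq C_\psi F(x,\rho)^s .
\end{equation}
\end{lemma}
\begin{proof}
Write $F=F(x,\rho)$ and choose $\ell\in[\rho,R_0]$ with $\ell^{-2}\approx F$. Split $q=q'+q''$, where $q'$ is the restriction of $q$ to $B_\rho(x)$. Interpolation between \eqref{pot} and the definition of $F$ gives
\begin{equation}\label{interp}
\int|x-z|^{\theta-d-b}q''(z)\dd z\lesssim\ell^{-b},\qquad0\leq b\leq2 .
\end{equation}
Let $Z''=Z-(0,k_{2s}*q',0)$, and put
\[
Z_0:=Z''(x),\quad V:=DZ''(x),\quad W(y):=Z(x+y)-Z_0,\quad E(y):=W(y)-Vy .
\]

\emph{Step 1. Expansion of $Z$.} By \eqref{pot} and \eqref{interp},
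\[
|Z(x)-Z_0|\lesssim\rho^\sigma,\qquad|W(y)|\lesssim(\rho+|y|)^\sigma,\qquad|V|\lesssim\ell^{\sigma-1}.
\]
Set $\omega=\sigma(1-\sigma)/(d+\sigma)$ and $\beta=2-\omega/2$. Then $2\sigma<\beta<2$ and $\sigma+\omega<1$. Considering $|z|>2t$ and $|z|\leq2t$ separately, we find
\[
\fint_{B_t}|k_{2s}(z+y)-k_{2s}(z)-\nabla k_{2s}(z)\cdot y|\dd y\lesssim t^\beta|z|^{2s-d-\beta}.
\]
Moreover, $\fint_{B_t(x)}k_{2s}*q'\lesssim Ft^{2+\sigma}$ for $t\geq\rho$, and $u-U$ and $p$ are bounded in $C^\beta$. With \eqref{interp} this yields
\begin{equation}\label{E1}
\fint_{B_t}|E|\lesssim\ell^\sigma(t/\ell)^\beta,\qquad\rho\leq t\leq2\ell .
\end{equation}
For $\rho\leq t\leq\ell$, compare $W$ at a point of $B_t$ with its mean on a ball of radius $\delta t$, $\delta\leq1$. H\"older continuity and \eqref{E1} bound it by $Ct^\sigma[\delta^\sigma+\delta^{-d}(t/\ell)^{1-\sigma}]$. Optimizing in $\delta$,
\begin{equation}\label{E2}
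\sup_{B_t}(|W|+|E|)\lesssim\ell^\sigma(t/\ell)^{\sigma+\omega}.
\end{equation}

\emph{Step 2. The quadratic remainder.} Let $K=(-\Delta)^{2-s}\psi_\rho$. This kernel annihilates quadratic polynomials, and $|K(y)|\lesssim(\rho+|y|)^{-d-2-\sigma}$. By \eqref{loc}, $\Delta^2\psi_\rho*w(x)=K*g(x)+O(1)$. Put
\[
\mathcal R(y):=g(x+y)-G(Z_0)-DG(Z_0)W(y)-\tfrac12D^2G(Z_0)[Vy,Vy].
\]
Taylor's formula gives $|\mathcal R|\lesssim|E|(|W|+|E|)+|Vy|^3$. By \eqref{E1} and \eqref{E2}, the mean of $|\mathcal R|$ on $B_t$ is $O(\ell^{2\sigma}(t/\ell)^{2+\sigma+\omega/2})$ for $\rho\leq t\leq\ell$. For $t\geq\ell$ it is $O(\ell^{2\sigma-2}t^2)$. Thus \eqref{tail} implies
\[
K*g(x)=DG(Z_0)\,K*Z(x)+O(\ell^{\sigma-2}).
\]

\emph{Step 3. The linear terms.} Let $K'=(-\Delta)^\sigma\psi_\rho$. By \eqref{loc},
\[
K*Z(x)=\big(0,\ K'*(q-f)(x),\ K'*g(x)\big)+O(1).
\]
The kernel $K'$ annihilates affine functions and is $O((\rho+|y|)^{-d-2\sigma})$. For $\Phi\in\{a,G\}$, the difference $\Phi(Z(x+y))-\Phi(Z_0)-D\Phi(Z_0)Vy$ is $O(|E|+|Vy|^2)$ for $|y|\leq\ell$, and $O(\ell^{\sigma-1}|y|)$ otherwise. Since $1<2\sigma<\beta$, \eqref{tail} shows that $K'*f(x)$ and $K'*g(x)$ are $O(\ell^{-\sigma})$. Finally,
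\[
|G_u(Z_0)-\kappa(x)|\,|K'*q(x)|\lesssim\rho^\sigma F .
\]
All the errors are $O(\ell^{\sigma-2})=O(F^s)$.
\end{proof}

\subsection{Local bounds}
\begin{lemma}[local bound for the Laplacian]\label{lem:local}
There is $\Lambda_0$ such that, for $x_0$ near $\Sigma$ and $\Lambda_0\eps\leq R\leq R_0$,
\[
|\Delta w|+\eps^\theta q\lesssim\mathcal N:=R^{-2}\fint_{B_R(x_0)}w_++R^2F(x_0,R)\qquad\text{in }B_{R/2}(x_0).
\]
\end{lemma}
\begin{proof}
Take a radial mollifier $\psi\in C_c^\infty(B_{1/4})$ and define $\Xi\in C_c^\infty(B_{1/4})$ by $\nabla\Xi=-x\psi$. Then $\partial_\rho\psi_\rho=\rho\Delta\Xi_\rho$. Multiply \eqref{W} for $\Xi$ by $\rho$ and integrate over $(0,R)$. For $x\in B_{3R/4}(x_0)$ we get
\[
-\Delta w(x)=-\Delta\psi_R*w(x)+\kappa(x)(k_\theta-\psi_R*k_\theta)*q(x)+O\Big(\int_0^R\rho F(x,\rho)^s\dd\rho\Big).
\]
Let $\nu$ be the restriction of $q$ to $B_R(x_0)$. The first term on the right is $O(\mathcal N)$, because $|w|=w_++\lambda q$ and $\lambda\leq R^{4s}$. The second is $\kappa(x)k_\theta*\nu(x)+O(\mathcal N)$. For the third, use $F^s\leq\delta F+C_\delta$ with $\delta$ small, together with
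\[
\int_0^R\rho F(x,\rho)\dd\rho\lesssim k_\theta*\nu(x)+\mathcal N .
\]
Consequently,
\[
c\,k_\theta*\nu-C\mathcal N\leq-\Delta w\leq C\,k_\theta*\nu+C\mathcal N\qquad\text{in }B_{3R/4}(x_0).
\]
For large $\Lambda_0$, Lemma \ref{lem:min} applies at every point of $\Sigma\cap B_{5R/8}(x_0)$. It gives $\eps^\theta q\lesssim\mathcal N$ there, and $k_\theta*\nu\lesssim\mathcal N$ on $\Sigma\cap B_{9R/16}(x_0)$. If $x\in B_{R/2}(x_0)$ lies within $R/16$ of $\Sigma$, comparison with a nearest point gives $k_\theta*\nu(x)\lesssim\mathcal N$. Otherwise $k_\theta*\nu(x)\lesssim R^2F(x_0,R)$ directly.
\end{proof}

The next lemma excludes small holes in a region where the control is large.

\begin{lemma}[nondegeneracy]\label{lem:nondeg}
There is $\Lambda_1\geq\Lambda_0$ such that, if $x$ is near $\Sigma$, $w(x)\geq0$, and $\Lambda_1\eps\leq R\leq R_0$, then
\[
R^4F(x,R)\lesssim\fint_{B_R(x)}w_++R^4 .
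\]
\end{lemma}
\begin{proof}
Put $X(x,R):=(R^4F(x,R))^{-1}\fint_{B_R(x)}w_+$.

\emph{Step 1. Limits.} Consider a sequence of parameters $\lambda$, points $x$, and radii $R\geq\Lambda_0\eps$, with $X(x,R)\leq1$ and $F=F(x,R)\to\infty$. Rescale $w$ and $q$ to
\[
\frac{w(x+R\,\cdot)}{R^4F},\qquad\frac{q(x+R\,\cdot)}{R^{2\sigma}F}.
\]
By Lemma \ref{lem:local}, along a subsequence these converge to $w_*$ in $C^1(\bar B_{1/3})$ and to a measure $q_*\geq0$ locally weakly$^*$. The functions $w_*$, $\nabla w_*$, and $\Delta w_*$ obey universal bounds in $B_{1/3}$. We may assume $(\eps/R)^{4s}\to\lambda_*$ and $\kappa(x)\to\kappa_*$. Define $m\geq0$ by
\begin{equation}\label{norm}
\int(1+|z|)^{-d-2\sigma}\dd q_*+m=1 .
\end{equation}
For a test function $\psi$, $(1+|z|)^{d+2\sigma}(-\Delta)^\sigma\psi(z)\to-C_\sigma\int\psi$ as $|z|\to\infty$, with $C_\sigma>0$. Thus \eqref{W} passes to the limit. With $v_*:=(w_*)_+$ we obtain, in $B_{1/3}$,
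\[
w_*=v_*-\lambda_*q_*,\qquad v_*q_*=0,\qquad\Delta^2v_*=\mathcal Lq_*-\kappa_*C_\sigma m,
\]
where $\mathcal L:=\kappa_*(-\Delta)^\sigma+\lambda_*\Delta^2$.

\emph{Step 2. A decomposition of $q_*$.} Take $\chi\in C_c^\infty(B_{1/4})$ with $\chi=1$ on $B_{1/5}$, and put $\zeta=\chi v_*$ and $X_*=\int_{B_{1/4}}v_*$. Since $v_*$ is Lipschitz, $\|\zeta\|_{L^\infty}\lesssim X_*^{1/(d+1)}$. Testing $\Delta w_*$ with $\chi^2v_*$ then gives
\begin{equation}\label{zeta}
\|\zeta\|_{H^1}^2\lesssim X_*,\qquad\|\zeta\|_{L^2}^2\lesssim X_*^{1+1/(d+1)} .
\end{equation}
Let $T$ be the Fourier multiplier with symbol $\tau(\xi)=|\xi|^{4s}/(\kappa_*+\lambda_*|\xi|^{4s})$, so that $\mathcal LT=\Delta^2$. Then $\tilde q:=q_*-T\zeta$ solves $\mathcal L\tilde q=\kappa_*C_\sigma m$ in $B_{1/5}$.

Uniformly in $\lambda_*$, the derivatives of order $j$ of $\tau$ are $O(|\xi|^{4s-j})$, and those of the symbol of $\mathcal L^{-1}$ are $O(|\xi|^{-2\sigma-j})$. So both kernels are smooth away from the origin, with uniform bounds. Cutting off $\tilde q$, applying $\mathcal L^{-1}$, and using \eqref{norm}, we obtain a universal bound for $\tilde q$ in $C^3(\bar B_{1/6})$.

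We claim that $\tilde q\geq c_1>0$ on $\bar B_{1/7}$ if $X_*$ and $\lambda_*$ are small enough. Otherwise a further limit, along which $T\zeta\to0$, produces a pair $(q_*,m)$ satisfying \eqref{norm} such that $q_*$ is $C^2$ in $B_{1/6}$, $(-\Delta)^\sigma q_*=C_\sigma m$ there, and $q_*(z_0)=0$ for some $z_0\in\bar B_{1/7}$. At $z_0$,
\[
C_\sigma m=-C_\sigma\int|z-z_0|^{-d-2\sigma}\dd q_* .
\]
Hence $q_*=0$ and $m=0$, contradicting \eqref{norm}. We fix $\Lambda_1$ so that $\lambda_*\leq\Lambda_1^{-4s}$ is small enough for the claim.

\emph{Step 3. Improvement.} Let $X_*$ be small and $\lambda_*\leq\Lambda_1^{-4s}$. Take $\eta\in C_c^\infty(B_{1/7})$ with $\eta=1$ on $B_{1/8}$. From $v_*q_*=0$,
\[
0=\int\eta^2\zeta\tilde q+\langle T(\eta\zeta),\eta\zeta\rangle+\tfrac12\big\langle[[T,\eta],\eta]\zeta,\zeta\big\rangle .
\]
The pairings are defined, since $T$ is bounded on $L^2$ if $\lambda_*>0$ and $\zeta\in H^2$ if $\lambda_*=0$. The middle term is nonnegative. Because $|D^2\tau|\lesssim|\xi|^\theta$ and $\theta<1$, the Fourier transform shows that the double commutator maps $H^1$ to $L^2$, uniformly in $\lambda_*$. By \eqref{zeta},
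\begin{equation}\label{improve}
\int_{B_{1/8}}v_*\lesssim X_*^{1+1/(2d+2)} .
\end{equation}
Suppose in addition that $\lambda_*\geq(8\Lambda_1)^{-4s}$. Then $\|q_*-\tilde q\|_{L^2}\lesssim\|\zeta\|_{L^2}$, and $q_*=(w_*)_-/\lambda_*$ is uniformly Lipschitz in $B_{1/3}$. So $q_*(0)>0$, that is, $w_*(0)<0$, when $X_*$ is small.

\emph{Step 4. Iteration.} Fix $\delta>0$ small enough for Step 3, and such that $X_*\lesssim\delta$ in \eqref{improve} implies $8^4\fint_{B_{1/8}}v_*<\delta$. Note that $F(x,R/8)\geq F(x,R)$. Arguing by contradiction with Steps 1--3, we find $F_0$ such that the conditions
\[
F(x,R)\geq F_0,\qquad X(x,R)\leq\delta,\qquad R\geq\Lambda_1\eps
\]
imply $X(x,R/8)\leq\delta$, and also $w(x)<0$ if $R\leq8\Lambda_1\eps$. By iteration they imply $w(x)<0$ in all cases. Thus $w(x)\geq0$ forces $F(x,R)<F_0$ or $X(x,R)>\delta$.
\end{proof}

\begin{corollary}[quadratic decay]\label{cor:decay}
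For $y\in\Sigma$, $2\Lambda_1\eps\leq R\leq R_0$, and $\eps\leq r\leq R/8$,
\[
\sup_{B_r(y)}\big(w_++r|\nabla w_+|\big)\lesssim\frac{r^2}{R^2}\Big(\fint_{B_R(y)}w_++R^4\Big).
\]
\end{corollary}
\begin{proof}
We may assume $w(x)\geq0$ at some $x\in B_r(y)$. Lemma \ref{lem:nondeg} at $(x,R/2)$ shows that the quantity $\mathcal N$ of Lemma \ref{lem:local} at $(y,R)$ is $O(R^{-2}\fint_{B_R(y)}w_++R^2)$. In $B_{4r}(y)$ we have $|\Delta w|\lesssim\mathcal N$ and $w\geq-C\eps^2\mathcal N$, while $w(y)\leq0$. Apply Harnack's inequality and the interior gradient estimate to $w+C\eps^2\mathcal N$.
\end{proof}

\subsection{The square root estimate}
Since $w_+\lesssim R^2$ on $\Sigma_R$ for $R\geq\eps$, its integral over $\Sigma_R$ is trivially $O(R^2)$. The next result gains a full power of $R$, as if the boundary of $\Sigma$ had finite area.

\begin{proposition}[decay near the support]\label{pro:key}
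There is $\Lambda_2\geq2\Lambda_1$ such that, for $\Lambda_2\eps\leq R\leq R_0$,
\begin{equation}\label{key}
\int_{\Sigma_R}w_+\lesssim R^3,\qquad\int_{\Sigma_{r_0}\setminus\Sigma_{2R}}F(x,R)\dd x\lesssim R^{-1}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1. A kernel.} For $0<\eta\leq\frac12$ let $\phi^0(x)=|x|^{\eta-d}(1-|x|)_+^{4d}$. For $r=|x|\in(0,1)$, put $j(r)=|\nabla\phi^0|/\phi^0=(d-\eta)/r+4d/(1-r)$. Then
\[
\frac{\Delta\phi^0}{\phi^0}=j\Big(j-\frac{d-1}r\Big)-j'\geq\frac{j^2}{2d}-\frac{j^2}{4d}=\frac{j^2}{4d}.
\]
Next consider the integral that defines $(-\Delta)^\sigma\phi^0(x)$ for $0<|x|\leq2$. The mass of $\phi^0$ in $B_{|x|/2}$ contributes at most $-c\eta^{-1}|x|^{\eta-d-2\sigma}$. All other terms contribute at most $C|x|^{\eta-d-2\sigma}$, with $c$ and $C$ independent of $\eta$. For $|x|>2$ the integrand is nonpositive. We can therefore fix $\eta$ so that $(-\Delta)^\sigma\phi^0\leq-c(1+|x|)^{-d-2\sigma}$ for all $x\neq0$.

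Let $\phi$ be the mollification of $\phi^0$ at a small radius $\delta$. Both inequalities persist outside $B_{2\delta}$, the first by the Cauchy--Schwarz inequality. With constants independent of $\delta$,
\begin{align}
\Delta\phi&\geq c\,\frac{|\nabla\phi|^2}\phi+c\,\mathbf 1_{B_{1/2}}-C\delta^{\eta-d-2}\mathbf 1_{B_{2\delta}}&&\text{in }\R^d,\label{k1}\\
(-\Delta)^\sigma\phi&\leq-c(1+|x|)^{-d-2\sigma}&&\text{outside }B_{2\delta}.\label{k2}
\end{align}
Define $\hat w:=\phi_R*w_+$ and $v:=(\hat w+AR^2)^{1/2}$. The constants $\delta$, $A$, and $\Lambda_2$ are chosen below, with $\delta$ first.

\emph{Step 2. Points close to $\Sigma$.} Let $|x-y|\leq2\delta R$ with $y\in\Sigma$. By \eqref{k1} and the Cauchy--Schwarz inequality,
\[
\Delta\hat w(x)\geq c\frac{|\nabla\hat w(x)|^2}{\hat w(x)}+\frac c{R^2}\fint_{B_{R/4}(y)}w_+-\frac{C\delta^{\eta-2}}{R^2}\sup_{B_{4\delta R}(y)}w_+,
\]
where the quotient is read as zero if $\hat w(x)=0$. If $\Lambda_2$ is large in terms of $\delta$, Corollary \ref{cor:decay} bounds the last term by $C\delta^\eta R^{-2}(\fint_{B_{R/4}(y)}w_++R^4)$. We fix $\delta$ so that the mean value is absorbed.

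By \eqref{pot} and \eqref{c11}, $\hat w(x)\lesssim R^2$. For large $A$, the gradient term above therefore dominates the one in the identity $2v\Delta v=\Delta\hat w-|\nabla\hat w|^2/(2v^2)$. Since $v(x)\approx R$,
\begin{equation}\label{near}
\Delta v(x)\geq\frac c{R^3}\fint_{B_{R/8}(x)}w_+-C,\qquad x\in\Sigma_{2\delta R}.
\end{equation}

\emph{Step 3. The other points.} Let $x\notin\Sigma_{2\delta R}$ be near $\Sigma$, and write $F=F(x,R)$. We have $\lambda|\Delta^2\phi_R*q(x)|\lesssim(\eps/R)^{4s}F$. For large $\Lambda_2$, \eqref{W} and \eqref{k2} give
\begin{equation}\label{far}
\Delta^2\hat w(x)\leq-c(F-1)+CF^s+C\Lambda_2^{-4s}F\leq C-c'F .
\end{equation}

\emph{Step 4. The maximum principle.} By \eqref{pot} and \eqref{c11}, the nonnegative function $\hat w=\phi_R*w+\lambda\phi_R*q$ has uniformly bounded second derivatives near $\Sigma$. Hence $|\nabla\hat w|^2\lesssim\hat w$ and $v+|\nabla v|\lesssim1$ there. Put $Y=-\Delta v$. The identity
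\[
\tfrac12\Delta^2(v^2)=v\Delta^2v+4\nabla v\cdot\nabla\Delta v+(\Delta v)^2+2|D^2v|^2
\]
and \eqref{far} show that
\begin{equation}\label{KO}
v\Delta Y+4\nabla v\cdot\nabla Y\geq Y^2-C\qquad\text{outside }\Sigma_{2\delta R}.
\end{equation}
Let $0\leq\chi\leq1$ be supported in $\Sigma_{r_0}$ and equal to one on $\Sigma_{r_0/2}$, with uniformly bounded derivatives. Consider a positive maximum of $\chi^2Y$. If it lies in $\Sigma_{2\delta R}$, then $Y\leq C$ there by \eqref{near}. Otherwise $\chi^2|\nabla Y|\lesssim Y$ and $\chi^2\Delta Y\leq CY$ at that point, and \eqref{KO} gives $(\chi^2Y)^2\lesssim\chi^2Y+1$. In both cases $\chi^2\Delta v\geq-C$ everywhere.

\emph{Step 5. Integration.} We have $\int\chi^2\Delta v=\int v\Delta(\chi^2)\lesssim1$. By Step 4 and \eqref{near},
\[
\int_{\Sigma_{2\delta R}}\fint_{B_{R/8}(x)}w_+\dd y\dd x\lesssim R^3,
\]
and so $\int_{\Sigma_{R/16}}w_+\lesssim R^3$. This is the first bound in \eqref{key}, after renaming $R$. It implies $\int_{\Sigma_{2R}}|\Delta^2\hat w|\lesssim R^{-1}$. Since $\int\chi\Delta^2\hat w=O(1)$, the second bound follows from \eqref{far}, after decreasing $r_0$.
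\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1. Regularity of $w_+$.} Fix a mollifier $\psi\in C_c^\infty(B_1)$. We claim that, for small $r$,
\begin{equation}\label{besw}
\|\Delta^2\psi_r*w_+\|_{L^1(\Sigma_{r_0})}\lesssim r^{-1}\max\{1,\eps/r\}^2 .
\end{equation}
Let $R=\max\{r,\Lambda_2\eps\}$. Outside $\Sigma_{2R}$, \eqref{W} bounds the integrand by $CF(x,R)$, whose integral is $O(R^{-1})$. If $r=R$, the integral over $\Sigma_{2R}$ is at most $Cr^{-4}\int_{\Sigma_{3R}}w_+\lesssim r^{-1}$. If $r<R$, it is at most $Cr^{-3}\int_{\Sigma_{3R}}|\nabla w_+|$. Cover $\Sigma_{3R}$ by balls of radius $4R$ with $R$-separated centers in $\Sigma$. Corollary \ref{cor:decay} and \eqref{key} give
\[
\int_{\Sigma_{3R}}|\nabla w_+|\lesssim R^{-1}\int_{\Sigma_{32R}}w_++R^3\lesssim\eps^2 .
\]
This proves \eqref{besw}.

\emph{Step 2. Transfer to the control.} Let $\Theta$ be a Littlewood--Paley kernel with spectrum in $\{\frac14\leq|\xi|\leq1\}$, where $\hat\psi\neq0$. Put $b(y)=(1+|y|)^{-d-10}$. Fix $x\in\Sigma_{r_0/2}$, freeze $\kappa=\kappa(x)$, and define
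\[
\hat N(\xi):=\frac{|\xi|^{4s}\,\hat\Theta(r\xi)}{\kappa+\lambda|\xi|^{4s}},\qquad N':=(-\Delta)^{-s}N,\qquad N'':=(-\Delta)^{-2s}N .
\]
Then $\kappa N''+\lambda N=\Theta_r$. These kernels decay rapidly and have vanishing moments, and $|N'|\lesssim r^{-2s}b_r$ and $|N''|\lesssim b_r$. The state and adjoint equations give, at $x$ and up to errors $O(r)$,
\[
N*w=N'*g,\qquad N'*u=N''*(q-f),\qquad N'*p=N''*g .
\]
By H\"older continuity, $N''*f(x)$ and $N''*g(x)$ are $O(r^\sigma)$. Expanding $g$ to first order around $Z(x)$ and using $w_+=w+\lambda q$, we obtain
\begin{equation}\label{transfer}
|\Theta_r*q(x)-N*w_+(x)|\lesssim r^\sigma+r^{-2s}\int|Z(x-y)-Z(x)|^2b_r(y)\dd y .
\end{equation}
We have $\|\nabla U\|_{L^2}^2=\int(k_\theta*q)\,q\lesssim1$, and $u-U$ and $p$ are Lipschitz near $\Sigma$. So the right-hand side of \eqref{transfer} has $L^1(\Sigma_{r_0/2})$ norm $O(r^\sigma)$. Note that $\sigma\geq3-4s$.

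Next, $N=N^\sharp*\Delta^2\psi_r$ with $|N^\sharp|\lesssim r^4\min\{r^{-4s},\lambda^{-1}\}b_r$, uniformly in $x$. By \eqref{besw},
\[
\int_{\Sigma_{r_0/2}}|N*w_+(x)|\dd x\lesssim r+r^3\min\{r^{-4s},\eps^{-4s}\}\max\{1,\eps/r\}^2\lesssim r^{3-4s}.
\]
Outside $\Sigma_{r_0/2}$, $\Theta_r*q$ has $L^1$ norm $O(r)$. The same estimates hold for $q_\lambda^-$. Together with \eqref{pot} they give
\begin{equation}\label{LP}
\|\Theta_r*q_\lambda\|_{L^1}\lesssim r^{1-\theta},\qquad\|\Theta_r*q_\lambda\|_{L^\infty}\lesssim r^{-\theta},\qquad0<r\leq1 .
\end{equation}
Since $0<1-\theta=3-4s<1$, the first bound is equivalent to \eqref{main}.

\emph{Step 3. Conclusion.} By weak$^*$ lower semicontinuity, \eqref{main} holds for $q_0$ in the total variation norm. The mollifications of $q_0$ then converge in that norm, so $q_0\in L^1(\Omega)$. For all $\lambda\in[0,\lambda_0]$ we have $|\psi_r*q_\lambda|\leq Cr^{-\theta}$ by \eqref{basic}. Therefore
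\begin{equation}\label{cheb}
|\{|q_\lambda|>2Cr^{-\theta}\}|\lesssim r^\theta\|q_\lambda-\psi_r*q_\lambda\|_{L^1}\lesssim r,
\end{equation}
which is \eqref{weak}.\qed

\section{Error estimates}\label{sec:err}
In this section $\frac12<s<\frac34$, $0<\lambda\leq\lambda_0$, and
\[
\varrho:=\frac{(3-4s)(5-4s)}{8s(3-2s)}>0 .
\]

\subsection{The regularization error}
\begin{theorem}[regularization error]\label{thm:tik}
Under {\rm(A.1)--(A.2)},
\[
\|u_\lambda-u_0\|_{L^2(\Omega)}\lesssim\lambda^{(5-4s)/(8s)},\qquad\|q_\lambda-q_0\|_{L^1(\Omega)}\lesssim\lambda^\varrho .
\]
\end{theorem}
\begin{proof}
Put $e_u=u_{\lambda/2}-u_\lambda$ and $e_q=q_{\lambda/2}-q_\lambda$. Adding \eqref{quad} for $\lambda$ and for $\lambda/2$ gives
\[
c_0\|e_u\|_{L^2}^2+\lambda\|e_q\|_{L^2}^2\leq\lambda(q_\lambda,e_q).
\]
Let $q^\flat=\psi_\eps*q_\lambda$, which is smooth and compactly supported in $\Omega$. By \eqref{main}, \eqref{basic}, and \eqref{LP},
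\[
\|q_\lambda-q^\flat\|_{L^2}\lesssim\eps^{1/2-\theta},\qquad\|q^\flat\|_{H^{2s}(\R^d)}\lesssim\eps^{1/2-\theta-2s}.
\]
The state equation yields $|(q^\flat,e_q)|\lesssim\|q^\flat\|_{H^{2s}}\|e_u\|_{L^2}$. Young's inequality now gives $\|e_u\|_{L^2}\lesssim\eps^{5/2-2s}$. Summing over $\lambda,\lambda/2,\lambda/4,\dots$ proves the first bound.

For small $r$, \eqref{main} and the state equation imply
\[
\|q_\lambda-q_0\|_{L^1}\lesssim r^{3-4s}+\|\psi_r*(q_\lambda-q_0)\|_{L^1}\lesssim r^{3-4s}+r^{-2s}\eps^{5/2-2s}.
\]
Choose $r^{3-2s}=\eps^{5/2-2s}$.
\end{proof}

\subsection{A fully discrete and a semidiscrete scheme}
Let $\Omega$ be a Lipschitz polytope with a quasi-uniform family of simplicial meshes of size $h$. We consider the two schemes of \cite{BFOQ}. Both use the Galerkin approximation of \eqref{state} by continuous piecewise linear functions that vanish on $\partial\Omega$. The control is piecewise constant in the fully discrete scheme and ranges over $L^2(\Omega)$ in the semidiscrete scheme. Bounds $\alpha\leq q\leq\beta$ may be imposed, provided that $q_\lambda$ satisfies them.

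We use the following estimate, in which $\mathsf e_h:=h|\log h|$; see \cite[Theorem 3.2]{BFOQ} and \cite{BLN}. For a bounded right-hand side $f$, the Galerkin error in $L^2(\Omega)$ is at most $C\mathsf e_h\|f\|_{L^2}$. This holds for \eqref{state} and for $(-\Delta)^s+b$ with $0\leq b(x)\leq\sup a_u$.

\begin{theorem}[error bound for the control]\label{thm:fem}
Let {\rm(A.1)--(A.2)} hold. There is $h_0>0$, independent of $\lambda$, such that for $h\leq h_0$ every global solution $q_{\lambda,h}$ of either scheme satisfies
\[
\|q_0-q_{\lambda,h}\|_{L^1(\Omega)}\lesssim\lambda^\varrho+\lambda^{-1}h|\log h| .
\]
In particular, the choice $\lambda=(h|\log h|)^{1/(1+\varrho)}$ gives the rate $(h|\log h|)^{\varrho/(1+\varrho)}$.
\end{theorem}
\begin{proof}
Write $(\bar u,\bar p,\bar q)=(u_\lambda,p_\lambda,q_\lambda)$ and $b=a_u(\cdot,\bar u)$. Let $\mathcal B$ be the bilinear form of $(-\Delta)^s+b$, and let $p_h$ be the corresponding Ritz projection of $\bar p$. Then $\|\bar p-p_h\|_{L^2}\lesssim\mathsf e_h$.

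For a discrete admissible pair $(u_h,q_h)$, put $r_a=a(\cdot,u_h)-a(\cdot,\bar u)-b(u_h-\bar u)$, so that $|r_a|\lesssim|u_h-\bar u|$. Galerkin orthogonality gives
\[
\int_\Omega L_u(x,\bar u)(u_h-\bar u)=\mathcal B(u_h-\bar u,\bar p)=c_h+\int_\Omega p_h(q_h-\bar q-r_a),
\]
where $c_h=-\mathcal B(\bar u,\bar p-p_h)$ does not depend on the pair. With $D_1$ and $D_2$ from Lemma \ref{lem:growth},
\begin{equation}\label{disc}
J_\lambda(u_h,q_h)-J_\lambda(\bar u,\bar q)-c_h=D_1(u_h)+D_2(q_h)+O\big(\mathsf e_h\|u_h-\bar u\|_{L^2}+\mathsf e_h\|q_h-\bar q\|_{L^2}\big).
\end{equation}

Let $q^*$ be the elementwise mean of $\bar q$ and let $u^*$ be its discrete state. This pair is admissible for both schemes. Near $\supp\bar q$, $\bar p$ is uniformly Lipschitz, so
\[
\|q^*-\bar q\|_{L^\infty}\lesssim h/\lambda,\qquad\|q^*-\bar q\|_{L^2}^2\lesssim h/\lambda .
\]
Jensen's inequality gives $\Psi_\lambda(q^*)\leq\Psi_\lambda(\bar q)$. Since $q^*-\bar q$ has mean zero on each element,
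\[
D_2(q^*)\leq\int_\Omega\bar p\,(q^*-\bar q)\lesssim h^2/\lambda .
\]
Moreover, by \eqref{basic} and $s>\frac12$,
\[
\|u^*-\bar u\|_{L^2}\lesssim\mathsf e_h\|q^*\|_{L^2}+h^s\|q^*-\bar q\|_{L^2}\lesssim\mathsf e_h\lambda^{-1/2},
\]
and $D_1(u^*)\lesssim\|u^*-\bar u\|_{L^2}^2$. So \eqref{disc} is $O(\mathsf e_h^2/\lambda)$ for this pair, and it is no larger for a global solution. The lower bounds for $D_1$ and $D_2$ and Young's inequality yield $\|q_{\lambda,h}-\bar q\|_{L^2}\lesssim\mathsf e_h/\lambda$. Theorem \ref{thm:tik} completes the proof.
\end{proof}

We do not claim that the exponents in this section are optimal.

\section{Examples}\label{sec:ex}
We now take $a=0$ and $L=\frac12(u-u_\Omega)^2$. The domain $\Omega$ and the parameter $\mu$ are arbitrary.

\begin{theorem}[sharpness]\label{thm:sharp}
There are targets $u_\Omega\in C^\infty(\R^d)$ with the following properties.
\begin{enumerate}
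\item[(i)] If $\frac12<s\leq\frac34$, then $q_0\notin L^m(\Omega)$ for every $m>1/(4s-2)$. For this target, \eqref{main} fails with any exponent larger than $3-4s$.
\item[(ii)] If $\frac34<s<1$, then $q_0$ is a positive multiple of the surface measure of a sphere. In particular, no sequence of functions converges to $q_0$ in total variation.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1. Realizing a control.} Suppose that $q\geq0$ is a compactly supported measure in $\Omega$ and that
\begin{equation}\label{real}
\G q\in L^\infty,\qquad0\leq w\in C_c(\Omega),\qquad w=0\text{ on }\supp q,\qquad\G^2q-w\in C^\infty(\Omega).
\end{equation}
Take $\chi\in C_c^\infty(\Omega)$ with $0\leq\chi\leq1$ and $\chi=1$ on $\supp q$. For $c>0$, set
\[
u_\Omega:=(-\Delta)^s\big[\chi\,(c(\G^2q-w)+\mu)\big].
\]
The adjoint state of the control $cq$ is $\chi(cw-\mu)+(1-\chi)c\,\G^2q$. It satisfies \eqref{proj} for small $c$, so $q_0=cq$ by Lemma \ref{lem:growth}.

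Let $B\Subset\Omega$ be a ball, with solution operator $\G_B$. We take its center as the origin and let $S=\{|x|=R\}$ be the concentric sphere of half its radius. Let $q$ be supported in a fixed compact subset of $B$. By (P.2), $\G^2q-\G_B^2q$ and $\Delta\G_B^2q+k_\theta*q$ are smooth in $B$, and $\G^2q$ is smooth in $\Omega\setminus\supp q$. Their local bounds are $O(\|q\|_{\mathcal M})$. We fix a cutoff $\eta\geq0$, supported in $B\setminus\{0\}$ and equal to one near $S$.

\emph{Step 2. Proof of (ii).} Let $q$ be the surface measure of $S$. Since $\theta>1$, both $k_\theta*q$ and $\G q$ are bounded. The computation \eqref{c11} shows that the radial function $\G_B^2q=\Phi(|x|)$ is locally $C^{1,1}$ in $B$. For large $C$, \eqref{real} holds with
\[
w=\eta\,\big[\Phi(|x|)-\Phi(R)-\Phi'(R)(|x|-R)+C(|x|-R)^2\big].
\]

\emph{Step 3. Thin shells.} Let $s\leq\frac34$. Choose a radial $\phi\in C_c^\infty(B)$ with $0\leq\phi\leq1$, $\{\phi=1\}=S$, and $\Delta\phi<0$ on $S$. For $t\in(0,1)$, let $(u^t,p^t,q^t)$ be the solution on $B$ with $\lambda=0$, $\mu=1$, and target $(1+t)(-\Delta)^s\phi$. It is radial by uniqueness, and the bounds of Theorem \ref{thm:ex} are uniform in $t$. We have $p^t=\G_B^2q^t-(1+t)\phi$, so $q^t\neq0$. Testing with $q^t$,
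\[
\|q^t\|_{\mathcal M}+\|u^t\|_{L^2}^2=(1+t)\int\phi\dd q^t=(1+t)\int u^t(-\Delta)^s\phi .
\]
Thus $\|u^t\|_{L^2}^2\leq t\|q^t\|_{\mathcal M}$ and $\|q^t\|_{\mathcal M}\lesssim\|u^t\|_{L^2}$, so both norms tend to zero with $t$. As $u^t$ is bounded, $p^t\to-\phi$ uniformly. For small $t$, $q^t$ is therefore nonnegative and supported in a shell around $S$ of width $\ell_t\to0$.

Let $m>1/\theta$. We claim that $\|q^t\|_{L^m}\to\infty$, where the norm is infinite if $q^t\notin L^m$. If $q^t\in L^m$, its support has positive measure. There $p^t$ is constant and $C^{1,1}$, so $\Delta p^t=0$ almost everywhere on the support. At such points
\[
k_\theta*q^t=-(1+t)\Delta\phi+o(1)\geq c>0 .
\]
Choose $1/m<\theta'<\theta$. Integration over spheres and H\"older's inequality give, in the shell,
\[
k_\theta*q^t(x)\lesssim\int\big||x|-r\big|^{\theta'-1}q^t(r)\dd r\lesssim\ell_t^{\theta'-1/m}\|q^t\|_{L^m}.
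\]
This proves the claim. The pair $q^t$, $w^t:=\eta(p^t+1)$ satisfies \eqref{real}. As $t\to0$, the quantities $\|q^t\|_{\mathcal M}$, $\|\G q^t\|_{L^\infty}$, $\|w^t\|_{L^\infty}$, and all local $C^k$ norms of $\G^2q^t-w^t$ stay bounded.

\emph{Step 4. Proof of (i).} Perform Step 3 in disjoint balls $B_j$, $j\geq1$, contained in a compact subset of $\Omega$. First choose $c_j>0$ so small that, for all small $t$, the quantities just listed are at most $2^{-j}/c_j$. Here we use the $C^j$ norm on the set of points at distance more than $1/j$ from $\partial\Omega$. Then choose $t_j$ so that $c_j\|q_j^{t_j}\|_{L^{1/\theta+1/j}}\geq j$. The sums $q=\sum c_jq_j^{t_j}$ and $w=\sum c_jw_j^{t_j}$ satisfy \eqref{real}, and $q$ belongs to no $L^m$ with $m>1/\theta$. Step 1 provides the target.

Finally, suppose that \eqref{main} held for this target with an exponent $\gamma>1-\theta$. The argument in \eqref{cheb} would give $q_0\in L^m$ for all $m<1+\gamma/\theta$. Since $1+\gamma/\theta>1/\theta$, this is a contradiction.
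\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BCLR} D. Balagu\'e, J. A. Carrillo, T. Laurent, and G. Raoul, \emph{Dimensionality of local minimizers of the interaction energy}, Arch. Ration. Mech. Anal., 209 (2013), pp. 1055--1088.
\bibitem{BFOQ} F. Bersetche, F. Fuica, E. Ot\'arola, and D. Quero, \emph{Fractional, semilinear, and sparse optimal control: a priori error bounds}, arXiv:2312.08335, 2023.
\bibitem{BLN} J. P. Borthagaray, D. Leykekhman, and R. H. Nochetto, \emph{Local energy estimates for the fractional Laplacian}, SIAM J. Numer. Anal., 59 (2021), pp. 1918--1947.
\bibitem{CF} L. A. Caffarelli and A. Friedman, \emph{The obstacle problem for the biharmonic operator}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151--184.
\bibitem{CDM} J. A. Carrillo, M. G. Delgadino, and A. Mellet, \emph{Regularity of local minimizers of the interaction energy via obstacle problems}, Comm. Math. Phys., 343 (2016), pp. 747--781.
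\bibitem{CCK} E. Casas, C. Clason, and K. Kunisch, \emph{Approximation of elliptic control problems in measure spaces with sparse solutions}, SIAM J. Control Optim., 50 (2012), pp. 1735--1752.
\bibitem{CHW} E. Casas, R. Herzog, and G. Wachsmuth, \emph{Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional}, SIAM J. Optim., 22 (2012), pp. 795--820.
\bibitem{CaK} E. Casas and K. Kunisch, \emph{Optimal control of semilinear elliptic equations in measure spaces}, SIAM J. Control Optim., 52 (2014), pp. 339--364.
\bibitem{CMSVW} D. Chafa\"i, R. W. Matzke, E. B. Saff, M. Q. H. Vu, and R. S. Womersley, \emph{Riesz energy with a radial external field: when is the equilibrium support a sphere?}, arXiv:2405.00120, 2024.
\bibitem{CK} C. Clason and K. Kunisch, \emph{A duality-based approach to elliptic control problems in non-reflexive Banach spaces}, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243--266.
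\bibitem{DHP} D. Danielli, A. Haj Ali, and A. Petrosyan, \emph{The obstacle problem for a higher order fractional Laplacian}, arXiv:2305.07201, 2023.
\bibitem{FWX} M. Fazly, J. Wei, and X. Xu, \emph{A pointwise inequality for the fourth-order Lane--Emden equation}, Anal. PDE, 8 (2015), pp. 1541--1563.
\bibitem{FR} X. Fern\'andez-Real and X. Ros-Oton, \emph{Integro-Differential Elliptic Equations}, Birkh\"auser, Cham, 2024.
\bibitem{Fre} J. Frehse, \emph{On the regularity of the solution of the biharmonic variational inequality}, Manuscripta Math., 9 (1973), pp. 91--103.
\bibitem{Lan} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, Berlin, 1972.
\bibitem{OS18} E. Ot\'arola and A. J. Salgado, \emph{Sparse optimal control for fractional diffusion}, Comput. Methods Appl. Math., 18 (2018), pp. 95--110.
\bibitem{OS26} E. Ot\'arola and A. J. Salgado, \emph{Optimal control of fractional diffusion with Dirac measures}, arXiv:2608.27776, 2026.
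\bibitem{PV} K. Pieper and B. Vexler, \emph{A priori error analysis for discretization of sparse elliptic optimal control problems in measure space}, SIAM J. Control Optim., 51 (2013), pp. 2788--2808.
\bibitem{PW} A. C. Ponce and N. Wilmet, \emph{Optimal control of nonlinear elliptic problems with sparsity}, arXiv:1712.06159, 2017.
\bibitem{Sta} G. Stadler, \emph{Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices}, Comput. Optim. Appl., 44 (2009), pp. 159--181.
\bibitem{WW} G. Wachsmuth and D. Wachsmuth, \emph{Convergence and regularization results for optimal control problems with sparsity functional}, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858--886.
\bibitem{WWZ} F. Wang, Q. Wang, and Z. Zhou, \emph{Adaptive finite element approximation of sparse optimal control with integral fractional Laplacian}, arXiv:2309.08130, 2023.
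\end{thebibliography}
\end{document}
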